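\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ReLU}{ReLU}

\title{\LARGE\bf Minimax Optimality and Convex Synthesis of Lipschitz-Bounded KKL Observers under State-Dependent White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

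\begin{abstract}
This paper asks what is lost when a nonlinear state observer is restricted to the Kazantzis-Kravaris/Luenberger (KKL) form, a stable linear filter followed by a static map, and the map is given a Lipschitz bound. The plant is any stationary process with finite second moments and a scalar output. The measurement noise is only known to be white with intensity $\sigma^2$ and, optionally, unbiased given the plant trajectory. It may be non-Gaussian and may depend on that trajectory. For the worst-case mean-square error at a given time, we prove that nothing is lost. Lipschitz-bounded KKL observers of sufficiently high order match, within any tolerance, the optimal nonlinear filter that is told the law of the noise. For these observers, the squared product of the Lipschitz bound and the $H_2$-norm of the filter tends to the derivative of the minimax loss in $\sigma^2$, wherever that derivative exists. The proof turns the Lagrange multipliers of Lipschitz-constrained training into a Markov chain that generates an unfavorable noise. We also design the filter and the map jointly from $m$ samples, by a semidefinite program with at most $m^r$ matrix inequalities. Up to a sampling error, its loss is within a factor $r/(r-1)$ of a value that decreases to the minimax loss as the order grows.
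\end{abstract}

\section{Introduction}
The designer of a state observer rarely knows more about the sensor noise than its intensity. For a linear Gaussian plant this is enough. The Kalman-Bucy filter \cite{kalman} is optimal under Gaussian noise and has the same error under every white noise uncorrelated with the plant, so it is \emph{minimax} among all observers (see \cite{verdu} for extensions). For a nonlinear plant, the optimal filter is generally infinite-dimensional and depends on the whole law of the noise. Nonlinear observers are therefore usually chosen for their convenient structure, and their sensitivity to noise is examined afterwards.

One such structure is the Kazantzis-Kravaris/Luenberger (KKL) observer \cite{kazantzis}, in which a stable linear time-invariant (LTI) filter is followed by a static nonlinear map. Without noise, it recovers the state under a mild distinguishability condition \cite{andrieu,brivadis}, and the map can be learned by a neural network \cite{ramos,niazi}. With noise, the literature offers a tuning criterion \cite{buisson}, verifiable upper bounds on the error \cite{berin}, and nonlinear filters trained to imitate the minimum-energy estimator to first order \cite{galimberti}. An LTI filter with a static map can also approximate any fading-memory operator on compact sets of signals \cite{boyd}, although this gives no control of the gain of the approximation.

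Our starting point is the work of Tang \cite{tang}, who proposed to use a Lipschitz-bounded network \cite{wang} as the static map. His analysis specifies the noise only by its mean and covariance, and bounds the loss in terms of the Lipschitz constant and the $H_2$-norm of the filter. He describes the bound as qualitative, tunes the Lipschitz constant by retraining, and notes that no tractable joint design of the filter and the network follows from it. Three questions remain. Can an observer of another structure do better? How large should the Lipschitz bound be? How should the filter be chosen?

This work answers them for stationary plants with finite second moments, when the loss is the mean-square error at a given time under the worst white noise of given intensity. The noise is allowed to depend on the plant trajectory. Theorem~\ref{thm:main} shows that the infimum of this loss over Lipschitz-bounded KKL observers of all orders \emph{equals} its infimum over all observers. Moreover, the squared product of the Lipschitz bound and the $H_2$-norm is the Lagrange multiplier of the noise intensity. This is a nonlinear counterpart of the minimax property of the Kalman-Bucy filter, and it requires neither smoothness nor observability. Theorem~\ref{thm:sdp} reduces the joint design to semidefinite programming, with polynomial size in the number of samples and the filter order for any fixed relative accuracy. We do not bound the order needed to reach a given tolerance.

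The closest earlier results concern static problems. Wasserstein robustness is known to act as Lipschitz or gradient regularization \cite{esfahani,gao}, and Lipschitz policies are optimal in a robust newsvendor problem \cite{zhang}. For linear regression, unbiased perturbations lead to ridge regularization \cite{li}. Closest of all is the duality theorem of Kramkov and S\^irbu \cite{kramkov}. Read in estimation terms, it gives a $1$-Lipschitz minimax estimator for a finite-dimensional observation whose perturbation is unconstrained and is charged a fixed quadratic cost. Here the perturbation is a white noise on an infinite history, it may be required to be unbiased, and the quadratic cost must be found, since it defines the filter. The main new device is the construction of an unbiased noise in Lemma~\ref{lem:chain}. Other borrowed ideas are credited where they are used.

\section{Preliminaries}
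The motivating plant is the autonomous system
\begin{equation}\label{eq:plant}
\dot x(t)=f(x(t)),\quad y(t)=h(x(t)),
\end{equation}
with $x(0)$ drawn from an invariant distribution, as in \cite{tang}. Only the following property is used, so process disturbances are allowed too.

\begin{assumption}[Stationary plant]\label{as:plant}
The process $(x(t),y(t))\in\R^n\times\R$, $t\in\R$, is measurable and stationary, with finite second moments.
\end{assumption}

We estimate $x:=x(0)$. Vector norms are Euclidean, $\|\cdot\|_{L^2}$ is the root mean square, and $\mmse(x\,|\,z):=\E\|x-\E[x\,|\,z]\|^2$. For a kernel $g\in\mathcal G:=L^1[0,\infty)\cap L^2[0,\infty)$, let
\[
y[g]:=\int_0^\infty g(t)y(-t)\,dt,
\]
so that $\|y[g]\|_{L^2}\le\|g\|_1\|y(0)\|_{L^2}$. Probability spaces are enlarged as needed. A new random variable specified by its conditional law given some variables is drawn conditionally independently of all earlier ones.

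\subsection{KKL Observer}
\begin{definition}[Lipschitz-bounded KKL observer]
Such an observer $\cO=(A,B,S)$, driven by the measured signal $u$, is
\begin{equation}\label{eq:kkl}
\dot z=Az+Bu,\quad \hat x=S(z),
\end{equation}
where $A$ is Hurwitz and $S$ has a specified Lipschitz bound $\gamma$. Its \emph{noise gain} is the product of $\gamma$ and the $H_2$-norm of the filter:
\[
\kappa:=\gamma\Big(\int_0^\infty\|e^{At}B\|^2dt\Big)^{1/2}.
\]
\end{definition}
The effect of the initial condition on $\hat x$ decays exponentially, so we work in steady state, where $z=u[e^{At}B]$ componentwise. For \eqref{eq:plant} without noise, $z=T(x)$, where $T$ is the usual KKL transformation. As in \cite{tang}, $S$ need not be an exact left inverse of $T$. Rescaling $B$ allows us to take $\gamma=1$.

One family of filters will suffice. Fix any $\lambda>0$, and let $e_1,e_2,\dots$ be the Laguerre functions, obtained by orthonormalizing $t^{j-1}e^{-\lambda t}$, $j\ge1$. Their span is dense in $\mathcal G$ for the norm $\|\cdot\|_1+\|\cdot\|_2$. Indeed, a continuous functional on $\mathcal G$ is given by a function in $L^\infty+L^2$. If it annihilates the span, then its Laplace transform vanishes at $\lambda$ with all derivatives, so the function is zero.

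The span of $e_1,\dots,e_k$ is invariant under differentiation. Hence $(e_1,\dots,e_k)^\top=e^{A_kt}B_k$ for a pair $(A_k,B_k)$ with all poles at $-\lambda$ and controllability Gramian $I$. For a $k\times k$ matrix $Q\succ0$, put
\begin{equation}\label{eq:filter}
A_Q=Q^{1/2}A_kQ^{-1/2},\quad B_Q=Q^{1/2}B_k.
\end{equation}
This filter has squared $H_2$-norm $\tr Q$. Its noise-free state is $Q^{1/2}Y$, where
\[
Y:=(y[e_1],\dots,y[e_k])^\top.
\]

\subsection{Lipschitz-Bounded Neural Networks}
Call a ReLU network \emph{nonexpansive} if all of its weight matrices have spectral norm at most $1$. We use two known results.

\begin{fact}[Kirszbraun \cite{kirszbraun}]\label{fact:ext}
A $1$-Lipschitz map from a subset of $\R^k$ to $\R^n$ has a $1$-Lipschitz extension to $\R^k$.
\end{fact}

\begin{fact}[Goujon \cite{goujon}; see also \cite{murari}]\label{fact:dense}
Every $1$-Lipschitz map $\R^k\to\R^n$ is a limit of nonexpansive ReLU networks, uniformly on compact sets.
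\end{fact}

Fact~\ref{fact:dense} serves only to replace a Lipschitz map by a network. Nonexpansive networks belong to the Wang-Manchester architecture \cite{wang} used in \cite{tang}, with $\gamma=1$. To check this, recall that a sandwich layer with unit scaling is $a\mapsto\sqrt2M^\top\ReLU(\sqrt2Na+b)$, where
\[
M^\top=(I+Z)^{-1}(I-Z),\quad N^\top=-2\mathsf Y(I+Z)^{-1},
\]
and $Z=\mathsf X-\mathsf X^\top+\mathsf Y^\top\mathsf Y$ for free parameters $\mathsf X,\mathsf Y$. The output layer is $a\mapsto Na+b$. Any $N$ of norm at most $1$ is obtained, with $M=(I-NN^\top)^{1/2}$, from $\mathsf X=0$ and $\mathsf Y=-N^\top(I+M)^{-1}$. If $\sqrt2N$ is a weight matrix of norm at most $1$, then $\sqrt2M\succeq I$. The factor $(\sqrt2M)^{-1}$ can therefore be absorbed into the next weight matrix, and the layers are converted one at a time.

Since white noise is unbounded, we need a global form of Fact~\ref{fact:dense}.

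\begin{lemma}\label{lem:net}
Let $S$ be $1$-Lipschitz and $\delta>0$. There is a nonexpansive network $\tilde S$ such that, for every square-integrable $z$,
\[
\|x-\tilde S(z)\|_{L^2}\le\|x-S(z)\|_{L^2}+\delta(1+\|z\|_{L^2}).
\]
\end{lemma}
\begin{proof}
The projection onto $[-D,D]^n$ is the nonexpansive network $\Pi(a)=D-\ReLU(2D-\ReLU(a+D))$. Choose $D>0$ with $\|x-\Pi(x)\|_{L^2}\le\delta/2$. Let $S_1$ be a nonexpansive network within $\delta/2$ of $S$ on the ball of radius $2D\sqrt n/\delta$, and let $\tilde S=\Pi\circ S_1$. Then $\|\Pi(S(z))-\tilde S(z)\|$ is at most $\delta/2$ inside the ball, and at most $2D\sqrt n\le\delta\|z\|$ outside it. Also $\|\Pi(x)-\Pi(S(z))\|\le\|x-S(z)\|$. The triangle inequality gives the claim.
\end{proof}

\section{Analysis on the Worst-Case Loss}\label{sec:analysis}
The measured signal is $u=y+w$. As in \cite[Assumption~2]{tang}, the noise is specified by its first two moments.

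\begin{assumption}[White noise]\label{as:noise}
The noise is a linear map $g\mapsto w[g]$ from $L^2[0,\infty)$ to random variables defined jointly with the plant, such that
\[
\E\,w[g]=0,\quad \E\,w[g]^2=\sigma^2\|g\|_2^2.
\]
It is called \emph{unbiased} if each $w[g]$ has zero conditional mean given the plant trajectory. The class $\cW_\sigma$ consists either of all such noises (the \emph{general case}) or of all unbiased ones (the \emph{unbiased case}).
\end{assumption}

Either case may be fixed for the rest of the paper. Both include independent noises, as well as noises whose size and shape depend on the trajectory. Define
\begin{align}
R_\cO(\sigma)&:=\sup_{w\in\cW_\sigma}\E\|x-S(z)\|^2,\label{eq:R}\\
V(\sigma)&:=\sup_{w\in\cW_\sigma}\mmse\big(x\,\big|\,u[g],\ g\in\mathcal G\big).\label{eq:V}
\end{align}
The noise-free loss $R_\cO(0)$ is the generalization loss of \cite{tang}. The benchmark $V(\sigma)$ is the worst-case loss of the exact conditional mean, computed from the infinite past with knowledge of the joint law of the plant and the noise. No observer of any structure has worst-case loss below $V(\sigma)$.

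We reach this benchmark in three steps. We first compare Lipschitz regression with unrestricted regression under added noise. We then solve the problem with finitely many measurements, and finally pass to the whole history.

\subsection{A Noise Generated by the Lipschitz Constraints}
The first step says that if no $1$-Lipschitz map predicts $x$ well from $z$, then a cheap unbiased noise prevents every map from doing so. Markov chains have appeared as dual objects for distance constraints in \cite{ball,sun}. Here the square root of the resolvent of such a chain is used as a noisy channel, and its inverse removes the bias.

\begin{lemma}\label{lem:chain}
Let $(x,z)\in\R^n\times\R^k$ be square-integrable. Suppose that
\begin{equation}\label{eq:hyp}
\mmse(x\,|\,z+v)\le c+\E\|v\|^2
\end{equation}
for every square-integrable $v$ with $\E[v\,|\,x,z]=0$. Then some $1$-Lipschitz map $S$ satisfies $\E\|x-S(z)\|^2\le c$.
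\end{lemma}
\begin{proof}
\emph{Discretization.} Take $\rho$ so large that the event $\mathcal E=\{\|z\|\le\rho\}$ has positive probability. On $\mathcal E$, round each coordinate of $z$ at random, without bias, to a neighboring point of $\rho^{-1}\mathbb Z$. Denote the result by $z_\alpha$, where $z_1,\dots,z_N$ are its distinct values of positive probability. Then $\|z_\alpha-z\|\le\sqrt k/\rho$. Put
\[
p_i=\mathbb P(\mathcal E,\alpha=i),\quad x_i=\E[x\,|\,\mathcal E,\alpha=i].
\]
Write $\bx=(x_i)$ and $\bz=(z_i)$, and give such arrays the inner product $\langle\mathbf a,\mathbf b\rangle=\sum_ip_ia_i^\top b_i$.

\emph{Duality.} Let $c_\rho$ be the minimum of
\[
\E[\|x-s_\alpha\|^2;\mathcal E]=\E[\|x\|^2;\mathcal E]-2\langle\bx,\bs\rangle+\langle\bs,\bs\rangle
\]
subject to $\|s_i-s_j\|^2\le\|z_i-z_j\|^2$ for $i<j$. This convex program is strictly feasible at $\bs=0$, so it has Lagrange multipliers $\ell_{ij}=\ell_{ji}\ge0$. Define
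\[
(\cL\mathbf a)_i=p_i^{-1}\sum_{j\ne i}\ell_{ij}(a_i-a_j).
\]
Then $\cL$ is self-adjoint and $\langle\mathbf a,\cL\mathbf a\rangle=\sum_{i<j}\ell_{ij}\|a_i-a_j\|^2$. The Lagrangian is minimized at $\bs=(I+\cL)^{-1}\bx$, and strong duality gives
\begin{equation}\label{eq:dual}
c_\rho=\E[\|x\|^2;\mathcal E]-\langle\bx,(I+\cL)^{-1}\bx\rangle-\langle\bz,\cL\bz\rangle.
\end{equation}

\emph{The noise.} Since $-\cL$ generates a Markov chain,
\[
K:=(I+\cL)^{-1/2}=\int_0^\infty e^{-t\cL}\,\frac{e^{-t}}{\sqrt{\pi t}}\,dt
\]
is an average of stochastic matrices, and hence is stochastic. It is invertible, and self-adjointness means $p_iK_{ij}=p_jK_{ji}$. On $\mathcal E$, draw an index $\beta$ from row $\alpha$ of $K$ and define $v$ by
\[
z+v=(K^{-1}\bz)_\beta.
\]
Set $v=0$ outside $\mathcal E$. The conditional mean of $(K^{-1}\bz)_\beta$ given $(x,z,\alpha)$ is $(KK^{-1}\bz)_\alpha=z_\alpha$. Thus $\E[v\,|\,x,z]=0$. Moreover $\mathbb P(\mathcal E,\beta=j)=p_j$, so orthogonality of martingale increments gives
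\begin{align}
\E\|v\|^2&\le\langle K^{-1}\bz,K^{-1}\bz\rangle-\langle\bz,\bz\rangle+k/\rho^2\notag\\
&=\langle\bz,\cL\bz\rangle+k/\rho^2.\label{eq:cost}
\end{align}
On $\mathcal E$, the observation $z+v$ is a function of $\beta$, and
\[
\E[x\,|\,\mathcal E,\beta=j]=\sum_i\frac{p_iK_{ij}}{p_j}x_i=(K\bx)_j.
\]
Discarding the error outside $\mathcal E$, we obtain
\begin{equation}\label{eq:gain}
\mmse(x\,|\,z+v)\ge\E[\|x\|^2;\mathcal E]-\langle K\bx,K\bx\rangle.
\end{equation}
As $K^2=(I+\cL)^{-1}$, relations \eqref{eq:hyp}--\eqref{eq:gain} yield $c_\rho\le c+k/\rho^2$.

\emph{Limit.} Extend the minimizer $z_i\mapsto s_i$ to a $1$-Lipschitz map $S_\rho$ by Fact~\ref{fact:ext}. Then
\[
\|(x-S_\rho(z))1_{\mathcal E}\|_{L^2}\le(c+k/\rho^2)^{1/2}+\sqrt k/\rho.
\]
In particular, $S_\rho(0)$ stays bounded as $\rho\to\infty$. A subsequence converges locally uniformly by the Arzel\`a-Ascoli theorem, and Fatou's lemma gives the claim for its limit.
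\end{proof}

\subsection{A Filter Generated by the Covariance Constraint}
Fix $k$. Call a square-integrable vector $W\in\R^k$ \emph{admissible} if $\E W=0$ in the general case, or if $\E[W\,|\,x,Y]=0$ in the unbiased case. For $C\succeq0$, let $\Psi(C)$ be the supremum of $\mmse(x\,|\,Y+W)$ over admissible $W$ with $\E WW^\top\preceq C$. Put
\[
V_k(\sigma):=\Psi(\sigma^2I).
\]
The next lemma holds for any square-integrable pair $(x,Y)$. It dualizes the covariance constraint by a matrix, as is done for transport distances in \cite{paty}.

\begin{lemma}\label{lem:finite}
For all $\sigma,\epsilon>0$ there are $Q\succ0$, $b\ge0$ and a $1$-Lipschitz map $S$ such that
\begin{equation}\label{eq:budget}
b+\sigma^2\tr Q\le V_k(\sigma)+\epsilon
\end{equation}
and, for every admissible $W$ of any covariance,
\begin{equation}\label{eq:cert}
\E\|x-S(Q^{1/2}(Y+W))\|^2\le b+\E\,W^\top QW.
\end{equation}
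\end{lemma}
\begin{proof}
Choosing between two admissible vectors by an independent coin gives an admissible vector with the averaged covariance. Revealing the coin can only reduce the estimation error. Hence $\Psi$ is concave. It is also bounded and nondecreasing, so it has a supergradient $Q_0\succeq0$ at the interior point $\sigma^2I$. Let
\[
b=V_k(\sigma)-\sigma^2\tr Q_0,\quad Q=Q_0+\frac{\epsilon}{k\sigma^2}I.
\]
Then \eqref{eq:budget} holds, and every admissible $W$ satisfies
\begin{equation}\label{eq:super}
\mmse(x\,|\,Y+W)\le b+\E\,W^\top QW.
\end{equation}
Taking $W=0$ shows that $b\ge0$.

Fix an admissible $W$ and put $z=Q^{1/2}(Y+W)$. Draw any square-integrable $v$ with $\E[v\,|\,x,z]=0$, conditionally independently of $(Y,W)$ given $(x,z)$. Then $W'=W+Q^{-1/2}v$ is admissible, and
\[
\E\,W'^\top QW'=\E\,W^\top QW+\E\|v\|^2.
\]
Thus \eqref{eq:super} for $W'$ is hypothesis \eqref{eq:hyp} with $c=b+\E\,W^\top QW$. By Lemma~\ref{lem:chain}, for each admissible $W$ there is a $1$-Lipschitz $S$ with $\Lambda(S,W)\le b$, where
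\[
\Lambda(S,W):=\E\|x-S(Q^{1/2}(Y+W))\|^2-\E\,W^\top QW.
\]

It remains to find one $S$ for all $W$. For each $W$ and $\eta>0$, the $1$-Lipschitz maps with $\Lambda(S,W)\le b+\eta$ form a compact set for locally uniform convergence. It suffices to show that finitely many of these sets always intersect. Suppose that they do not, for $W_1,\dots,W_N$ and a common $\eta$. Since $\Lambda$ is convex in $S$, the set
\[
\{a\in\R^N:\ \exists S,\ a_j\ge\Lambda(S,W_j)\text{ for all }j\}
\]
is convex, and it misses $(-\infty,b+\eta]^N$. Separation gives a probability vector $(t_j)$ with $\sum_jt_j\Lambda(S,W_j)\ge b+\eta$ for all $1$-Lipschitz $S$. The left side is $\Lambda(S,W)$ for the admissible mixture $W$ of the $W_j$. This contradicts the preceding paragraph.
\end{proof}

\subsection{From Finitely Many Measurements to the Whole History}
The last step uses the upper semicontinuity of the estimation error under weak convergence (cf.\ \cite{wu}).

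\begin{lemma}\label{lem:limit}
For every $\sigma>0$, $V_k(\sigma)$ decreases to $V(\sigma)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Discarding measurements shows that $V\le V_{k+1}\le V_k$. Let $V_\infty=\lim V_k$. Choose admissible vectors $W^k\in\R^k$, of covariance at most $\sigma^2I$, that attain $V_k$ within $1/k$, and pad them with zeros. Let $\xi$ consist of the plant path, in $L^2_{\rm loc}$, together with $x$ and all the $y[e_j]$. It takes values in a Polish space. In the unbiased case, our convention on drawing new variables gives $\E[W^k\,|\,\xi]=0$.

Each noise coordinate has variance at most $\sigma^2$, so the laws of $(\xi,W^k)$ are tight in the product topology. Let $(\xi,(w_j))$ be a weak subsequential limit. By Fatou's lemma, $\E(\sum c_jw_j)^2\le\sigma^2\sum c_j^2$ for finite sums. Hence $w[e_j]:=w_j$ extends to a linear map on $L^2[0,\infty)$ with
\begin{equation}\label{eq:subwhite}
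\E\,w[g]^2\le\sigma^2\|g\|_2^2.
\end{equation}
Uniform integrability gives $\E w_j=0$. In the unbiased case it gives $\E[w_j\varphi(\xi)]=0$ for all bounded continuous $\varphi$, so $w$ is unbiased.

Let $F$ be a bounded continuous function of finitely many of the $u[e_j]$. Under $W^k$ with $k$ large, its loss is at least $V_k-1/k$. The squared error is continuous and is bounded by $2\|x\|^2+2\sup\|F\|^2$, so the loss under $w$ is at least $V_\infty$. Such $F$ are dense among the square-integrable functions of $(u[e_j])_{j\ge1}$. Every $u[g]$ with $g\in\mathcal G$ is an $L^2$ limit of linear combinations of these variables. Therefore $\mmse(x\,|\,u[g],\,g\in\mathcal G)\ge V_\infty$.

Finally, we make the noise exactly white. Let $\zeta$ be a centered Gaussian linear process with $\E\zeta[g]^2=\sigma^2\|g\|_2^2-\E w[g]^2$, and let $\chi$ be a Bernoulli variable of mean $p$. Take both independent of each other and of $(\xi,w)$. Then
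\begin{equation}\label{eq:whiten}
w+p^{-1/2}\chi\zeta\in\cW_\sigma.
\end{equation}
Even if $\chi$ is revealed, the estimation error under this noise is at least $(1-p)V_\infty$. Letting $p\to0$ gives $V\ge V_\infty$.
\end{proof}

Putting the three steps together gives the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:noise} hold, in either the general or the unbiased case. For all $\sigma,\lambda,\epsilon>0$, there are an order $k$, a matrix $Q\succ0$ and a Wang-Manchester network $S$ with $\gamma=1$ such that the observer $\cO=(A_Q,B_Q,S)$, whose noise gain is $\kappa=\sqrt{\tr Q}$, satisfies
\begin{equation}\label{eq:main}
R_\cO(\tau)\le V(\sigma)+\kappa^2(\tau^2-\sigma^2)+\epsilon
\end{equation}
for all $\tau\ge0$. In particular,
\[
\inf_\cO R_\cO(\sigma)=V(\sigma),
\]
and this is also the infimum of the worst-case loss over observers of arbitrary structure.
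\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:finite} and~\ref{lem:limit}, there are $k,Q,b,S$ that satisfy \eqref{eq:cert} and $b+\sigma^2\tr Q\le V(\sigma)+\epsilon/2$. Let $\tilde S$ be given by Lemma~\ref{lem:net}. For admissible $W$ and $t^2=\E\,W^\top QW$, the root-mean-square error of $\tilde S$ is at most
\[
\sqrt{b+t^2}+\delta\big(1+\|Q^{1/2}Y\|_{L^2}+t\big).
\]
Given $\eta>0$, choose $\delta$ so that the square of this expression is at most $b+\eta+(1+\eta)t^2$ for all $t\ge0$. Replace $b$ by $b+\eta$, $Q$ by $(1+\eta)Q$, and $S$ by the nonexpansive network $\tilde S(\cdot/\sqrt{1+\eta})$. Then \eqref{eq:cert} still holds, and $b+\sigma^2\tr Q\le V(\sigma)+\epsilon$ if $\eta$ is small.

For $w\in\cW_\tau$, the vector $W=(w[e_j])_{j\le k}$ is admissible with covariance $\tau^2I$, and the filter state is $Q^{1/2}(Y+W)$. Thus $R_\cO(\tau)\le b+\tau^2\tr Q$, which implies \eqref{eq:main}. The last claim follows by taking $\tau=\sigma$.
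\end{proof}

Inequality \eqref{eq:main} says more than optimality at the design level $\sigma$. At $\tau=0$ it gives
\begin{equation}\label{eq:zero}
R_\cO(0)+\sigma^2\kappa^2\le V(\sigma)+\epsilon,
\end{equation}
so the noise gain stays bounded as $\epsilon\to0$, however large the order becomes. At other values of $\tau$, it limits the damage caused by misjudging the noise level. It also identifies the gain.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] $V$ is concave as a function of $\sigma^2$. Wherever it is differentiable, the gains in \eqref{eq:main} satisfy
\[
\kappa^2\to dV/d(\sigma^2)\quad\text{as }\epsilon\to0.
\]
\item[(ii)] The value $J(\sigma):=\inf_\cO\,[R_\cO(0)+\sigma^2\kappa^2]$ of penalized noise-free training satisfies $J(\sigma)\le V(\sigma)\le2J(\sigma)$.
\item[(iii)] Let $\kappa_*:=\lim_{\delta\downarrow0}\inf\{\kappa:R_\cO(0)\le\delta\}$, with $\inf\emptyset=\infty$. Then $\lim_{\sigma\downarrow0}V(\sigma)/\sigma^2=\kappa_*^2$.
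\end{enumerate}
\end{corollary}
\begin{proof}
(i) A mixture of white noises is white with the averaged intensity, so concavity follows as for $\Psi$. Write $\bar V(s)=V(\sqrt s)$ and $s=\sigma^2$. From $V\le R_\cO$ and \eqref{eq:main}, for $0<t<s$,
\[
\frac{\bar V(s+t)-\bar V(s)-\epsilon}{t}\le\kappa^2\le\frac{\bar V(s)-\bar V(s-t)+\epsilon}{t}.
\]
Take $t=\sqrt\epsilon$.

(ii) The lower bound is \eqref{eq:zero}. For every $\cO$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
\sqrt{V(\sigma)}\le\sqrt{R_\cO(\sigma)}\le\sqrt{R_\cO(0)}+\sigma\kappa,
\end{equation}
and squaring gives the upper bound.

(iii) By \eqref{eq:triangle}, $V(\sigma)\le\sigma^2\kappa_*^2$. Conversely, suppose $V(\sigma)\le c\sigma^2$ along a sequence $\sigma\to0$. Then \eqref{eq:zero} with $\epsilon=\sigma^3$ gives observers with $R_\cO(0)\to0$ and $\kappa^2\le c+\sigma$. Hence $\kappa_*^2\le c$.
\end{proof}

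By (iii), the smallest gain at which noise-free training stops underfitting is a limit on the small-noise performance of \emph{every} observer.

\begin{remark}
Under a nearly least favorable noise, the KKL form is forced. Suppose that $w\in\cW_\sigma$ attains \eqref{eq:V} within $\epsilon$. By the orthogonality principle, the observer of Theorem~\ref{thm:main} satisfies $\E\|S(z)-\E[x\,|\,u]\|^2\le2\epsilon$ under $w$. The same holds for any other observer with worst-case loss at most $V(\sigma)+\epsilon$. Under $w$, its estimate therefore differs from $S(z)$ by at most $8\epsilon$ in mean square.
\end{remark}

\section{Synthesis from Data}
We now compute the observer without a model. Fix $k$, and let $(x_i,Y_i)$, $i=1,\dots,m$, be samples of the plant state and of the state of the Laguerre filter $(A_k,B_k)$. As in \cite{tang}, they may come from a simulated trajectory. For a probability vector $\pi\in\R^m$, write
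\[
\Var_\pi(x)=\tfrac12\sum_{i,j}\pi_i\pi_j\|x_i-x_j\|^2=\min_s\sum_i\pi_i\|x_i-s\|^2.
\]

The decision variables are a symmetric matrix $Q$, vectors $a_i\in\R^k$ and scalars $\phi_i$. In the general case we require $a_1=\dots=a_m$. They define the quadratic functions
\[
q_i(U)=\phi_i+a_i^\top(U-Y_i)+(U-Y_i)^\top Q(U-Y_i),
\]
which are meant to bound the squared error when sample $i$ is measured as $U$. For an integer $r\ge2$, let $\Delta_r$ be the set of probability vectors whose entries are multiples of $1/r$. Consider
\begin{equation}\label{eq:sdp}
\begin{aligned}
P_r:=\inf\ &\frac1m\sum_i\phi_i+\sigma^2\tr Q\\
\text{s.t. }&\sum_i\pi_iq_i(U)\ge\Var_\pi(x)\\
&\text{for all }U\in\R^k,\ \pi\in\Delta_r.
\end{aligned}
\end{equation}
Nonnegativity of a quadratic function on $\R^k$ is a linear matrix inequality of size $k+1$ in its coefficients. Thus \eqref{eq:sdp} is a semidefinite program with at most $m^r$ such inequalities. They imply $Q\succeq0$, and they remain valid when a positive multiple of $I$ is added to $Q$.

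Let $\hat V_k(\sigma)$ denote $V_k(\sigma)$ for the empirical pair $(x_\alpha,Y_\alpha)$, where $\alpha$ is uniform on $\{1,\dots,m\}$.

\begin{lemma}\label{lem:relax}
$P_r\le\hat V_k(\sigma)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:finite} to the empirical pair, and put
\[
\psi_i(v)=\|x_i-S(Q^{1/2}(Y_i+v))\|^2-v^\top Qv.
\]
Let $\Theta(\nu)$ be the supremum of $\E\psi_\alpha(W)$ over square-integrable $W$ with mean $\nu$. Here ``mean'' denotes $\E W$ in the general case and $(\E[W\,|\,\alpha=i])_{i\le m}$ in the unbiased case. By mixing, $\Theta$ is concave. It is nowhere $-\infty$, and $\Theta(0)\le b$ by \eqref{eq:cert}. Since $\Theta(\nu)+\Theta(-\nu)\le2\Theta(0)$, it is finite everywhere.

A supergradient at $0$ provides vectors $a_i$, all equal in the general case, with $\E[\psi_\alpha(W)-a_\alpha^\top W]\le b$ for all $W$. Hence the numbers $\phi_i=\sup_v[\psi_i(v)-a_i^\top v]$ have average at most $b$. By construction $q_i(U)\ge\|x_i-S(Q^{1/2}U)\|^2$, and averaging over $\pi$ proves feasibility. The cost is at most $\hat V_k(\sigma)+\epsilon$ by \eqref{eq:budget}, and $\epsilon$ is arbitrary.
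\end{proof}

The map $S$ is recovered from a solution by a weighted form of Kirszbraun's theorem. This is a finite version of the minimality property of Fitzpatrick functions used in \cite{kramkov}. We include a constructive proof.

\begin{lemma}\label{lem:weighted}
Suppose that finitely many triples $(z_i,x_i,c_i)\in\R^k\times\R^n\times\R$ satisfy
\[
H(\pi):=\Var_\pi(z)-\Var_\pi(x)+\sum_i\pi_ic_i\ge0
\]
for every probability vector $\pi$. Then there is a $1$-Lipschitz map $S$ with $\|x_i-S(z)\|^2\le\|z_i-z\|^2+c_i$ for all $i$ and $z$.
\end{lemma}
\begin{proof}
Fix $z$ and put $G_i(s)=\|x_i-s\|^2-\|z_i-z\|^2-c_i$. By the minimax theorem, with $s$ in the convex hull of the $x_i$,
\begin{equation}\label{eq:readout}
\min_s\max_iG_i(s)=\max_\pi\min_s\sum_i\pi_iG_i(s).
\end{equation}
The inner minimum on the right is at most $-H(\pi)\le0$. Hence some $s$ has $G_i(s)\le0$ for all $i$. Set $S(z)=s$, and append the triple $(z,s,0)$ to the list. If the new triple gets weight $t$ and the old ones get weights $(1-t)\pi_i$, the value of $H$ is
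\[
(1-t)^2H(\pi)-t(1-t)\sum_i\pi_iG_i(s)\ge0.
\]
So the hypothesis is preserved. Repeat this along a dense sequence of distinct points $z$. The appended triples have $c=0$, so $S$ is $1$-Lipschitz on the sequence, and it extends by continuity.
\end{proof}

Each new value of $S$ is thus found by one convex program, the left side of \eqref{eq:readout}.

Now take a feasible point of \eqref{eq:sdp} with $Q\succ0$, and complete the squares:
\[
q_i(U)=\|Q^{1/2}U-z_i\|^2+c_i.
\]
Minimizing the constraints over $U$ gives
\[
\Var_\pi(x)\le\Var_\pi(z)+\sum_i\pi_ic_i,\quad\pi\in\Delta_r.
\]
Point masses show that $c_i\ge0$. To pass to an arbitrary $\pi$, we use the sampling argument known from quadratic optimization over a simplex \cite{bomze,nesterov}. Draw $r$ independent indices from $\pi$ and apply the last inequality to their empirical distribution. The expected empirical variance is $1-1/r$ times the true variance. With $\theta=r/(r-1)$, we obtain
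\[
\Var_\pi(x)\le\Var_\pi(z)+\sum_i\pi_i\theta c_i\quad\text{for all }\pi.
\]
Lemma~\ref{lem:weighted}, applied to $(z_i,x_i,\theta c_i)$, gives a $1$-Lipschitz map $S$ with
\begin{equation}\label{eq:round}
\|x_i-S(Q^{1/2}U)\|^2\le\theta q_i(U)\quad\text{for all }i,U.
\end{equation}

To state the guarantee on the true plant, let $d_m$ be the $2$-Wasserstein distance between the law of $(x,Y)$ and the empirical law. Let $D^2$ be the larger of $\E\|x\|^2$ and $\frac1m\sum_i\|x_i\|^2$.

\begin{theorem}\label{thm:sdp}
Let Assumptions~\ref{as:plant} and~\ref{as:noise} hold, and let $\sigma,\epsilon>0$ and $r\ge2$. Take a feasible point of \eqref{eq:sdp} with $Q\succ0$ and cost at most $P_r+\epsilon$, and let $S$ be the $1$-Lipschitz map in \eqref{eq:round}. Then $\cO=(A_Q,B_Q,S)$ satisfies
\[
\sqrt{R_\cO(\sigma)}\le\sqrt{\frac{r}{r-1}\big(V_k(\sigma)+\epsilon\big)}+3Ld_m,
\]
where $L^2=1+(D^2+\epsilon)/\sigma^2$.
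\end{theorem}
\begin{proof}
For any $Q\succ0$ and $1$-Lipschitz $S$, let $\varrho$ be the supremum of $\|x-S(Q^{1/2}(Y+W))\|_{L^2}$ over admissible $W$ of covariance at most $\sigma^2I$. Let $\hat\varrho$ be the same quantity for the empirical pair. Couple the two pairs optimally. A vector $W$ that is admissible for one pair, and is drawn conditionally independently of the other, is admissible for both. The two errors then differ pointwise by at most $\|x-x_\alpha\|+\sqrt{\tr Q}\,\|Y-Y_\alpha\|$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:transfer}
|\varrho-\hat\varrho|\le\sqrt{1+\tr Q}\;d_m.
\end{equation}

First apply \eqref{eq:transfer} to the observers of Lemma~\ref{lem:finite} for the true pair, and let their tolerance tend to zero. Since $\hat V_k\le\hat\varrho^2$, $b\ge0$ and $V_k\le D^2$, this gives
\begin{equation}\label{eq:Vhat}
\hat V_k^{1/2}\le V_k^{1/2}+Ld_m.
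\end{equation}

Next consider the synthesized observer. An admissible $W$ for the empirical pair, drawn according to our convention, has $\E\,a_\alpha^\top W=0$. Taking expectations in \eqref{eq:round} at $U=Y_\alpha+W$ and using Lemma~\ref{lem:relax}, we get $\hat\varrho^2\le\theta(\hat V_k+\epsilon)$. Also $\phi_i=q_i(Y_i)\ge0$, so $\sigma^2\tr Q\le\hat V_k+\epsilon\le D^2+\epsilon$. By \eqref{eq:transfer} and \eqref{eq:Vhat},
\[
\sqrt{R_\cO(\sigma)}\le\varrho\le\sqrt{\theta(V_k+\epsilon)}+(1+\sqrt\theta)Ld_m.
\]
Since $\theta\le2$, the claim follows.
\end{proof}

\begin{remark}
The samples need not be independent, and errors in the simulator enter only through $d_m$ and $D$. If the samples form a stationary ergodic sequence with the law of $(x,Y)$, then $d_m\to0$ almost surely by the ergodic theorem. In that case, choosing $k$ and $r$ large, $\epsilon$ small, and then $m$ large brings the loss arbitrarily close to $V(\sigma)$. By Lemma~\ref{lem:net}, $S$ can be replaced by a Wang-Manchester network at an arbitrarily small extra loss. No search over pole locations is needed for this convergence.
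\end{remark}

\section{Case Study}
Three examples illustrate the meaning and the scope of the results.

\emph{Linear plant.} Let $x(t)$ be the stationary state of a linear system with Hurwitz matrix $F$, driven by Gaussian white noise, and let $y=Cx$. Consider the unbiased case. The Kalman-Bucy filter designed for level $\sigma$, with gain $G$ and error covariance $P$, has the form \eqref{eq:kkl} with $A=F-GC$, $B=G$ and $S$ the identity. Unbiased noise is uncorrelated with the noise-free error, so
\[
R_\cO(\tau)=\tr P+\kappa^2(\tau^2-\sigma^2).
\]
Independent Gaussian noise shows that $V(\sigma)=\tr P$. Thus the Kalman-Bucy filter satisfies \eqref{eq:main} with equality and $\epsilon=0$. Theorem~\ref{thm:main} says that this property survives for nonlinear plants, up to $\epsilon$, once the linear readout is replaced by a Lipschitz one.

\emph{Oscillator of unknown frequency.} This example shows that the size of the noise class matters. Let
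\[
\dot x_1=-x_3x_2,\quad\dot x_2=x_3x_1,\quad\dot x_3=0,\quad y=x_1,
\]
where $(x_1,x_2)$ is standard Gaussian and $x_3$ is independent and uniform on $[1,2]$. Let $\tilde y$ be the output of a second copy with the same $x_3$ and independent $(\tilde x_1,\tilde x_2)$. Writing $\hat g$ for the Fourier transform, Plancherel's identity gives
\[
\E\,\tilde y[g]^2=\int_1^2|\hat g(\omega)|^2d\omega\le\pi\|g\|_2^2.
\]
Hence $w=c\tilde y$ with $c^2=\sigma^2/\pi$ is unbiased and satisfies \eqref{eq:subwhite}. Even given $x_3$, the measurements reveal only $(x_1,x_2)+c(\tilde x_1,\tilde x_2)$. Using \eqref{eq:whiten}, we find
\[
V(\sigma)\ge\frac{2\sigma^2}{\pi+\sigma^2}.
\]
Under independent Gaussian noise, in contrast, amplitude, phase and frequency can be estimated consistently \cite{walker}, so the infinite past determines the state. Since $J\ge V/2>0$, inequality \eqref{eq:main} would be false if $V$ were replaced by the optimal loss under that one noise.

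\emph{Lorenz system.} Assumption~\ref{as:plant} holds for every invariant distribution on the Lorenz attractor, so both theorems apply to the plant studied in \cite{tang}. The experiments there suggest Lipschitz bounds of $100$, $30$ and $10$ at noise levels $1$, $5$ and $10$. Our results point the same way. The limiting gain is nonincreasing in $\sigma$ by Corollary~\ref{cor}(i), and $\sigma\kappa$ is bounded by \eqref{eq:zero}. The agreement is only qualitative, because those experiments keep a fourth-order filter fixed and do not use worst-case noise.

\section{Conclusions and Discussions}
When measurement noise is specified only by its white covariance and may depend on the plant trajectory, a linear filter followed by a Lipschitz map achieves the minimax mean-square error at a given time, within any tolerance. This holds for every stationary plant with finite second moments, whether or not the noise is required to be unbiased. The filter comes from the multiplier of the covariance constraint, and its joint design with the map is a convex problem. A scalar output was assumed for notation only: with one Laguerre filter per channel, the proofs apply to several outputs with noise covariance $\sigma^2I$.

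We have not bounded the order of the filter or the size of the network, and the order may far exceed the $2n+1$ states that suffice without noise \cite{brivadis}. Such bounds would need assumptions on the memory and bandwidth of the plant. Also, the unfavorable noises constructed here are white but need not be jointly stationary with the plant. The upper bound \eqref{eq:main} holds at every time, whereas the matching lower bound concerns the error at a prescribed time, or equivalently at the worst time. No optimality is claimed for the time-averaged error.

\end{document}
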